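\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\sat}{\textit{SAT}}
\newcommand{\unsat}{\textit{UNSAT}}
\newcommand{\punsat}{\textit{PARTIAL-UNSAT}}

\title{FMplex: Global Conflicts from Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the central theorem on the \emph{FMplex} method of Promies, Nalbach, \'Abrah\'am and Kobialka: on every unsatisfiable conjunction of weak linear inequalities, the search without backjumping ends with a \emph{global conflict}, a false constraint that is a non-negative combination of the input. The search tree remains valid when the right-hand side is changed, and increasing the right-hand side preserves satisfiability. These two facts and the pigeonhole principle force a global conflict. The proof uses neither Farkas' Lemma nor minimal unsatisfiable subsets, and it also covers the variant that skips redundant branches.
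\end{abstract}

\section{Introduction}

Deciding a conjunction of linear inequalities is the basic task of a solver for \emph{linear real arithmetic}. If the conjunction has no solution, one would like a certificate, namely a non-negative combination of the inequalities that reads $0\le c$ with $c<0$. \emph{Fourier-Motzkin elimination} delivers one automatically, because it only ever forms non-negative combinations. However, it may generate doubly exponentially many constraints.

The \emph{FMplex} method \cite{conf,journal} generates only singly exponentially many. It branches on which lower bound on a variable is the largest, or which upper bound is the smallest. Comparing two bounds of the same kind means subtracting one constraint from another, so a false constraint found in a branch need not be a certificate. Those that are certificates are called \emph{global conflicts}. The central theorem on FMplex \cite[Theorem~4.2]{journal} says that the basic search finds a global conflict on every unsatisfiable system of weak inequalities, however it chooses its branches.

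The published proof follows a minimal unsatisfiable subset down the search tree. It then determines the signs of the resulting combination by comparing it with a second certificate, obtained from Farkas' Lemma. We show that both steps can be omitted. Our contributions are:
\begin{itemize}
\item A lemma, proved by counting points in a grid, which finds a non-negative separating row in any description of an upward closed set as a finite union of polyhedral cones (Lemma~\ref{lem:sign}).
\item A self-contained proof of the global conflict theorem from this lemma and the correctness of one elimination step (Theorem~\ref{thm:main}).
\item Two further applications of the same lemma: the theorem for the search that skips redundant branches \cite[Theorem~4.8]{journal}, and the description of a projection by a single conjunction \cite{PA24} (Theorem~\ref{thm:pruned} and Corollary~\ref{cor:projection}).
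\end{itemize}
The algorithms and these statements about them are due to the cited authors. What we contribute is the argument.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:elim} treats variable elimination, and Section~\ref{sec:sat} treats the search and proves the main theorem. We compare the proof with earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$ and fix real variables $x=(x_1,\dots,x_n)^T$. The \emph{input} is a system $\hA x\le\hb$ with $\hA\in\Q^{m\times n}$, $\hb\in\Q^m$ and $m\ge1$.

\paragraph{Matrices}
The rows of the input are labelled $1,\dots,m$, and the rows of each derived system carry distinct labels from $[m]$. The row of a matrix $A$ with label $k$ is $a_k$, and its entries are $a_{k,j}$. The unit row vector $e_k$ selects this row, and $E$ is the identity matrix. Vectors are compared component-wise. A set $C\subseteq\R^m$ is \emph{upward closed} if $y\in C$ and $y\le y'$ imply $y'\in C$.

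\paragraph{Linear Constraints}
A \emph{system} has the form $Ax\le b$. We allow real right-hand sides, repeated rows, and systems without rows; for the latter, $A=0$ and $b\ge0$ hold vacuously. A system is \emph{satisfiable} if it has a solution in $\R^n$. The \emph{slack} of row $k$ is the function $s_k(x)=b_k-a_kx$, and the row is \emph{tight} at the points where $s_k$ vanishes. The \emph{lower} and \emph{upper bounds} on $x_j$ are the rows in
\[
I_j^-(A)=\{k\mid a_{k,j}<0\}\qquad\text{and}\qquad I_j^+(A)=\{k\mid a_{k,j}>0\}.
\]

\section{FMplex for Variable Elimination}\label{sec:elim}

An elimination step makes one bound on $x_j$ tight and substitutes the resulting value into the other rows. This section recalls the step from \cite[Definitions~3.2 and~4.1]{journal} and proves what we need about it.

\begin{defi}[Branch Choice, Restricted Projection]\label{def:projection}
A \emph{branch choice} for $Ax\le b$ is a pair $(x_j,V)$. If $x_j$ has both lower and upper bounds, then $V$ is one of $I_j^-(A)$ and $I_j^+(A)$. Otherwise $V=\{\bot\}$. For $i\in V$, the \emph{restricted projection} $P_{j,i}$ is the system $GAx\le Gb$, where the \emph{projection matrix} $G$ is as follows.
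\begin{itemize}
\item If $i=\bot$, it has the row $e_k$ for each $k$ with $a_{k,j}=0$.
\item If $i\ne\bot$, it has the row $c_k\bigl(e_k-\frac{a_{k,j}}{a_{i,j}}e_i\bigr)$ for each $k\ne i$. Here $c_k=1/|a_{k,j}|$ if $a_{k,j}\ne0$, and $c_k=1$ otherwise.
\end{itemize}
In both cases the row obtained from $k$ keeps the label $k$, and $x_j$ does not occur in $P_{j,i}$.
\end{defi}

\begin{lem}\label{lem:step}
Let $(x_j,V)$ be a branch choice for $Ax\le b$.
\begin{enumerate}
\item[(a)] Let $i\in V$. Any solution of $P_{j,i}$ can be turned into a solution of $Ax\le b$ by changing only $x_j$, in such a way that tight rows stay tight and, if $i\ne\bot$, row $i$ is tight.
\item[(b)] A solution of $Ax\le b$ at which a row $i\in V$ is tight solves $P_{j,i}$.
\item[(c)] Every solution of $Ax\le b$ solves $P_{j,i}$ for some $i\in V$.
\end{enumerate}
\end{lem}
\begin{proof}
If $V=\{\bot\}$, then (b) is vacuous and (c) is clear. For (a), all deleted rows bound $x_j$ from the same side, so we move $x_j$ far enough to satisfy them.

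Otherwise, the slack of row $k$ in $P_{j,i}$ is $c_k\bigl(s_k-\frac{a_{k,j}}{a_{i,j}}s_i\bigr)$. It does not depend on $x_j$, and it equals $c_ks_k$ wherever $s_i=0$. As $c_k>0$, this gives (b), and it gives (a) if we choose $x_j$ with $s_i=0$. For (c), move $x_j$ towards the bounds in $V$ until one of them is tight, and apply (b). No slack outside $V$ decreases during this move, and the slacks of the restricted projections do not change.
\end{proof}

An \emph{elimination tree} is a finite tree of systems in which the children of each inner node are all the $P_{j,i}$, $i\in V$, for one branch choice $(x_j,V)$ at that node. The lemma yields the correctness and complexity of the elimination \cite[Theorems~3.5 and~3.7]{journal}.

\begin{thm}\label{thm:elim}
For every branch choice $(x_j,V)$ we have $\exists x_j.\ Ax\le b\ \equiv\ \bigvee_{i\in V}P_{j,i}$. Eliminating $n$ variables from $m$ rows in this way constructs at most $n\cdot m^{n+1}$ rows.
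\end{thm}
\begin{proof}
The equivalence follows from Lemma~\ref{lem:step}(a) and~(c). At depth $h\in[n]$ there are at most $m^h$ systems, each with at most $m$ rows.
\end{proof}

Every node of an elimination tree for the input has the form $F\hA x\le F\hb$, where $F$ is the product of the projection matrices on its path. Definition~\ref{def:projection} determines the admissible branch choices and their projection matrices from the left-hand side alone. Hence one tree serves all right-hand sides.

\begin{cor}\label{cor:uniform}
Let $F_1,\dots,F_r$ be the matrices at the leaves of an elimination tree for $\hA x\le\hb$, and assume $F_\ell\hA=0$ for all $\ell$. Then for every $y\in\R^m$,
\begin{equation}\label{eq:uniform}
\hA x\le y\text{ is satisfiable}\quad\Longleftrightarrow\quad F_\ell\,y\ge0\text{ for some }\ell\in[r].
\end{equation}
\end{cor}
\begin{proof}
Replacing $\hb$ by $y$ at every node gives an elimination tree for $\hA x\le y$ with leaves $0\le F_\ell\,y$. By Theorem~\ref{thm:elim}, an inner node is satisfiable exactly when one of its children is.
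\end{proof}

\begin{exa}\label{exa:small}
Consider $-x_1\le y_1$, $-x_1\le y_2$ and $x_1\le y_3$. Branching on the lower bounds shows that this system is satisfiable exactly when
\[
(y_2-y_1\ge0\ \land\ y_1+y_3\ge0)\quad\lor\quad(y_1-y_2\ge0\ \land\ y_2+y_3\ge0).
\]
The rows with a negative coefficient describe the wall between the two cones. The boundary of their union is formed by the two non-negative rows.
\end{exa}

\section{FMplex for Satisfiability Checking}\label{sec:sat}

The search explores an elimination tree depth-first. A row of a node $F\hA x\le F\hb$ is a \emph{global conflict} if the corresponding row $f$ of $F$ satisfies
\[
f\hA=0,\qquad f\hb<0,\qquad f\ge0.
\]
The initial call of the following procedure is $\texttt{FMplex}(E)$.

\medskip
\noindent\begin{minipage}{\linewidth}
\hrule\smallskip
\textbf{Algorithm 1:} $\texttt{FMplex}(F)$, with current system $Ax\le b$, where $A=F\hA$ and $b=F\hb$
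\smallskip\hrule\smallskip
\begin{tabular}{rl}
1 & \textbf{if} $A=0$ and $b\ge0$ \textbf{then return} \sat\\
2 & \textbf{if} some row is a global conflict \textbf{then return} \unsat\\
3 & \textbf{if} $A=0$ \textbf{then return} \punsat\\
4 & \textbf{choose} a branch choice $(x_j,V)$ such that column $j$ of $A$ is non-zero\\
5 & \textbf{for each} $i\in V$, in any order, \textbf{do}\\
6 & \qquad call $\texttt{FMplex}(GF)$, where $G$ is the projection matrix of $P_{j,i}$\\
7 & \qquad \textbf{if} the result is \sat{} or \unsat{} \textbf{then return} it\\
8 & \textbf{return} \punsat
\end{tabular}
\smallskip\hrule
\end{minipage}
\medskip

This is \cite[Algorithm~1]{journal}, without the assignment or set of rows that accompanies the answer there. Lines~3 and~4 make one convention explicit: a zero column is not chosen, since doing so would only repeat the current call. Zero columns stay zero, so the recursion has depth at most $n$. The choices are otherwise arbitrary. In particular, they may depend on $\hb$ and on the history of the run.

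The right-hand sides for which a system is satisfiable form an upward closed set. The next lemma shows that this alone explains the signs observed in Example~\ref{exa:small}. We walk from a point outside the set in many positive directions and record the row through which we enter.

\begin{lem}[Non-Negative Rows]\label{lem:sign}
Let $F_1,\dots,F_r$ be real matrices with $m$ columns, where $r\ge1$, and assume that
\[
C=\bigcup_{\ell\in[r]}\{y\in\R^m\mid F_\ell\,y\ge0\}
\]
is upward closed. Then for every $b\in\R^m\setminus C$, some row $f$ of some $F_\ell$ satisfies $fb<0$ and $f\ge0$.
\end{lem}
\begin{proof}
Let $N$ be an integer greater than the total number of rows. For $d\in[N]^m$, let $t(d)$ be the least $t\ge0$ with $b+td\in C$. It exists because $C$ is closed and contains every $y\ge0$, and it is positive because $b\notin C$.

Put $p=b+t(d)d$ and choose $\ell$ with $F_\ell\,p\ge0$. Some row $f$ of $F_\ell$ has $fb<0=fp$. Otherwise each row would have $fb\ge0$ or $fp>0$, and the points just before $p$ on the segment from $b$ would lie in $C$. Colour $d$ with such a row $f$, so that
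\[
fd=\frac{-fb}{t(d)}\qquad\text{and}\qquad -fb>0.
\]

There are fewer than $N$ colours, so some colour $f$ is given to more than $N^{m-1}$ directions. For each $k\in[m]$, two of these directions therefore differ only in coordinate $k$. Call them $d$ and $d'$, with $d_k<d'_k$. Since $C$ is upward closed, $t(d')\le t(d)$. Hence $fd'\ge fd$, which says that the $k$-th entry of $f$ is non-negative.
\end{proof}

\begin{thm}\label{thm:main}
Let $\hA\in\Q^{m\times n}$ and $\hb\in\Q^m$. For any choices made in Algorithm~1, the system $\hA x\le\hb$ is unsatisfiable if and only if the run terminates with a global conflict.
\end{thm}
\begin{proof}
$\Leftarrow$: If $f$ gives a global conflict, a solution $x$ would yield $0=f\hA x\le f\hb<0$.

$\Rightarrow$: Suppose that the input is unsatisfiable and that no global conflict is reported. By Lemma~\ref{lem:step}(a), no call returns \sat. So every loop runs to its end, and the calls form an elimination tree whose leaves are the calls with $A=0$. Their matrices $F_1,\dots,F_r$ satisfy~\eqref{eq:uniform}. The set of all $y$ for which $\hA x\le y$ is satisfiable is upward closed and contains $0$ but not $\hb$. By Lemma~\ref{lem:sign}, some row $f$ of some $F_\ell$ has $f\hb<0$ and $f\ge0$. As $f\hA=0$, line~2 reports a global conflict in that call, a contradiction.
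\end{proof}

On a satisfiable input no global conflict exists, so by Theorem~\ref{thm:elim} the search reaches a satisfiable leaf and returns \sat. Thus the initial call never returns \punsat.

\subsection{Skipping Redundant Branches}

The \emph{pruned search} \cite[Algorithm~2b]{journal} has an additional parameter, a set $I\subseteq[m]$ of \emph{ignored} labels. This set is initially empty and is passed by value. The loop in line~5 runs over $V\setminus I$, and after the child call for $i\ne\bot$ has returned \punsat, the label $i$ is added to $I$. (Our labels play the role of the map $\mathcal B$ in \cite{journal}.) We only have to check that the smaller tree still serves all right-hand sides.

\begin{thm}\label{thm:pruned}
Let $\hA\in\Q^{m\times n}$ and $\hb\in\Q^m$. For any choices made in the pruned search, the system $\hA x\le\hb$ is unsatisfiable if and only if the run terminates with a global conflict.
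\end{thm}
\begin{proof}
Consider a run in which every call returns \punsat, and let $F_1,\dots,F_r$ be the matrices of its calls with $A=0$. Once~\eqref{eq:uniform} is shown for these matrices, the proof of Theorem~\ref{thm:main} applies. Fix $y$ and replace $\hb$ by $y$ in every call, keeping the tree, the order of the children and the ignored sets. The direction $\Leftarrow$ of~\eqref{eq:uniform} follows from Lemma~\ref{lem:step}(a).

For $\Rightarrow$, say that a call is \emph{good} if its system is satisfiable and no solution makes a row tight that is ignored on entry to the call. The root is good by assumption. It suffices to show that a good call with $A\ne0$ has a good child, for then we reach a good call with $A=0$, and there $Fy\ge0$.

By Lemma~\ref{lem:step}(c), some $P_{j,i}$ with $i\in V$ is satisfiable. By~(a), no such $i$ is ignored on entry. Take the first such $i$ in the loop. If a solution of this child made one of its ignored rows $k$ tight, then by~(a) so would a solution of the parent. Since the parent is good, $k$ must have been added earlier in the same loop. But then $P_{j,k}$ is satisfiable by~(b), contrary to the choice of $i$.
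\end{proof}

The variant with backjumping \cite[Algorithm~2c]{journal} discards branches for reasons that hold only for the given $\hb$, so its tree need not satisfy~\eqref{eq:uniform}. Indeed, it can finish without a global conflict \cite[Example~4.10]{journal}.

\subsection{Projections as Conjunctions}

Lemma~\ref{lem:sign} also applies when only some variables are eliminated. This gives a reduction of the resulting disjunction to one conjunction, as obtained by Promies and \'Abrah\'am \cite{PA24}.

\begin{cor}\label{cor:projection}
Split $x$ into two groups $z$ and $u$. Consider an elimination tree for $\hA x\le\hb$ that branches only on variables from $z$ and whose leaves contain none of them. Let $\mathcal F$ be the set of non-negative rows of the matrices $F_\ell$ at its leaves. Then
\[
\exists z.\ \hA x\le\hb\quad\equiv\quad\bigwedge_{f\in\mathcal F}f\hA x\le f\hb.
\]
\end{cor}
\begin{proof}
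The constraints on the right follow from the input and do not contain $z$. Conversely, write $\hA x=Bz+Du$. The same branch choices give an elimination tree for $Bz\le y$ with the same matrices, so~\eqref{eq:uniform} holds with $B$ in place of $\hA$. If $Bz\le\hb-Du$ is unsatisfiable for some value of $u$, then Lemma~\ref{lem:sign} gives $f\in\mathcal F$ with $f(\hb-Du)<0$. This value of $u$ thus violates the right-hand side.
\end{proof}

\section{Relation to Other Proofs}\label{sec:related}

\subsection{The Original Proof}

The closest earlier work is \cite{journal}, which carries out a proof idea sketched in \cite{conf}. Both that proof and ours rest on the correctness of one elimination step, and Lemma~\ref{lem:step} is essentially \cite[Lemma~3.3]{journal}.

From there, the original proof selects a minimal unsatisfiable subset and constructs a path through the tree. At each level it distinguishes whether the eliminated variable occurs in the subset and, if so, selects a new minimal subset. To show that the conflict at the end of the path is global, it takes a second certificate from Farkas' Lemma and combines the two so that one coefficient cancels, contradicting minimality. For the pruned search it argues in addition that a suitable earliest path survives.

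Lemma~\ref{lem:sign} replaces both the construction of the path and the sign argument, and it does not refer to the algorithm. For the pruned search, all that remains is to see that pruning loses no satisfiable instance. The reason for this is the observation in \cite[Theorem~4.4]{journal}. On the other hand, the original proof indicates where in the tree a global conflict lies, which ours does not. Our attribution of Corollary~\ref{cor:projection} follows the summary of \cite{PA24} in \cite[Section~7]{journal}; we have not compared our derivation with the one in \cite{PA24}.

\subsection{Farkas' Lemma}

The difficult direction of Farkas' Lemma \cite{Far02} states that an unsatisfiable system $\hA x\le\hb$ admits some $f\ge0$ with $f\hA=0$ and $f\hb<0$. We have not used it, and for rational data it follows from Theorem~\ref{thm:main}. In the classical derivation from Fourier-Motzkin elimination \cite{Kuh56}, non-negativity is maintained at every step. A derivation from minimal unsatisfiable subsets is due to Conforti, Di Summa and Zambelli; see \cite[Section~10]{vS22}.

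Two ideas behind Lemma~\ref{lem:sign} are standard in linear programming \cite{Dan63}. One is to relax the right-hand side along a positive direction until the system becomes satisfiable. The other is to read multipliers as prices, whose signs express that relaxing a constraint cannot hurt. We apply these ideas to the rows that a given search has produced. Counting in a grid makes assumptions of non-degeneracy or differentiability unnecessary.

\subsection{Virtual Substitution}

As noted in \cite{journal}, a restricted projection amounts to substituting a test point in the sense of \cite{LW93,Nip08}. The conflict-driven search in \cite{KKS14} also tracks linear combinations of the input rows. Lemma~\ref{lem:sign} is independent of how the cases are generated: it applies to any procedure whose output has the form~\eqref{eq:uniform}.

\section{Conclusion}\label{sec:conclusion}

For weak inequalities, a fully explored FMplex tree describes all satisfiable right-hand sides as a finite union of cones, whether or not redundant branches are skipped. This union is upward closed, and so each point outside it violates a non-negative row of the description. That row is the global conflict. To obtain the same guarantee for another pruning rule, it is enough to check that the remaining tree still satisfies~\eqref{eq:uniform} for every right-hand side.

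\end{document}
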